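# Domination Thresholds of Zero-One Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *domination threshold* of an optimization problem is the supremum of the constants $q$ such that a randomized polynomial time heuristic can match or beat a fraction $q$ of the feasible solutions of every large instance. We consider zero-one programs with a linear objective, constraints from a fixed finite set $\Gamma$ of relations, and one feasible solution given. Assuming NP$\ne$RP, we determine the threshold for every $\Gamma$: it is always $0$, $1/2$ or $1$. Where it is $1/2$, a trivial heuristic attains it, and it is NP-hard to attain $1/2+2^{-cn}$ for some $c>0$. The classification extends to objectives built from any fixed finite set of functions, except when the constraints amount to precedence constraints. Over larger domains, under the same assumption, every rational number between 0 and 1 is a threshold.

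*Keywords:* Combinatorial optimization; Domination analysis; Constraint satisfaction

## 1 Introduction

The domination ratio of a heuristic, due to Glover and Punnen [7], is the fraction of the feasible solutions that its output is guaranteed to match or beat. Gutin, Vainshtein and Yeo [8] call a problem $\mathcal{DOM}$-easy if an inverse polynomial ratio can be achieved in polynomial time, and $\mathcal{DOM}$-hard otherwise. They classified several problems and asked which $\mathcal{DOM}$-easy problems admit a constant ratio. In this paper we ask what the *best* constant can be. Is there a problem for which it is easy to dominate half of the solutions, but hard to dominate 51% of them?

There is. Consider maximizing a linear function of $n$ zero-one variables subject to constraints of the form
$$0\le x_i-x_j+x_k\le 1. \tag{1}$$
The better of the all-zero and all-one vectors dominates half of the feasible solutions. We prove that, for some $c>0$, no polynomial time algorithm has domination ratio $1/2+2^{-cn}$ unless P=NP.

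This is one case of a complete classification. Let the objective be linear, let the constraints come from a fixed finite set $\Gamma$ of Boolean relations, and let one feasible solution be given. The first applicable row below describes the problem.

| $\Gamma$ is | Ratio achieved in polynomial time | Ratio that is NP-hard to achieve |
|---|---|---|
| closed under $\wedge$ and $\vee$ | $1$ | |
| affine | $1/(4n)$, and $1-\epsilon$ with randomization | |
| closed under complement | $1/2$ | $1/2+2^{-cn}$ |
| anything else | | $2^{-cn}$ |

We obtain the same three alternatives for unweighted problems. We also obtain them for nonlinear objectives, such as those of `max cut` and `max` $k$-`SAT`, unless $\Gamma$ is a non-affine language of the first row. That case is tied to an open problem in approximate counting and is not settled here.

The restriction to three values is special to zero-one variables. For weighted $k$-colouring from a given colouring, $k\ge3$, the best constant ratio is $1/k$ unless P=NP. For suitable problems it is any prescribed rational number between 0 and 1.

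Earlier work gives lower bounds for particular problems. Alon, Gutin and Krivelevich [1] obtained a constant ratio for `max cut` and `max` $k$-`SAT`, and ratio $1-o(1)$ for `min partition`. Kühn, Osthus and Patel [13] obtained $1-o(1)$ for the TSP with weights 0 and 1. Berend, Skiena and Twitto [3] proved upper and lower bounds for a different measure, in which infeasible solutions are also counted. We know of no earlier problem whose best ratio was shown to be a constant strictly between 0 and 1.

Boolean constraint languages have been classified for satisfiability by Schaefer [17], for exact and approximate optimization in [4, 11, 12], and for approximate counting by Dyer, Goldberg and Jerrum [6]. The last of these is the closest to our work. It separates the first two rows of the table from the rest, and shows that approximate counting is NP-hard for the rest. Counting does not distinguish the third row from the fourth, whereas domination does. A heuristic may also return a highly atypical solution, so our reductions must account for every solution, including those negligible for counting.

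## 2 Terminology and Notation

Let $\Gamma$ be a finite set of nonempty relations on $\{0,1\}$, and let $F$ be a finite set of rational-valued functions of zero-one variables. A *$\Gamma$-formula* is a conjunction of constraints $R(x_{i_1},\dots,x_{i_k})$ with $R\in\Gamma$. A *term* is an expression $f(x_{i_1},\dots,x_{i_k})$ with $f\in F$. Variables may be repeated in both. An *objective* is a linear combination of terms with nonnegative rational weights.

An instance of `max`$(\Gamma,F)$ consists of a $\Gamma$-formula on $n$ variables, an objective $W$ to be maximized, and a satisfying assignment $s$. Its *solutions* are the satisfying assignments. We write `max linear`$(\Gamma)$ when $F=\{x,-x\}$, and `max ones`$(\Gamma)$ when the objective is fixed to be $x_1+\dots+x_n$.

Supplying $s$ separates domination from feasibility. By [17], for each $\Gamma$ either a solution can be found in polynomial time, or finding one is NP-hard. In the first case, which includes (1), our results hold without $s$. In the second, without $s$ there is no polynomial time heuristic at all unless P=NP.

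A solution *dominates* every solution that is not better than it. An algorithm has *domination ratio* at least $q(n)$ if, on each instance with $n$ variables, its output dominates at least a fraction $q(n)$ of the solutions. A randomized algorithm must achieve this on each instance with probability at least $2/3$. The *domination threshold* of a problem is the supremum of the constants that randomized polynomial time algorithms achieve as a ratio for all large $n$.

We call a problem *$q$-limited* if there is $c>0$ with the following property: a polynomial time algorithm with domination ratio at least $q+2^{-cn}$ for all large $n$ implies P=NP, and a randomized one implies NP=RP. In particular, a $0$-limited problem is $\mathcal{DOM}$-hard unless P=NP.

The complement of a tuple $a$ is $\bar a$, and the constant tuples are $\mathbf 0$ and $\mathbf 1$. We say that $\Gamma$ is *closed* under an operation if each of its relations is closed under coordinatewise application of it. We call $\Gamma$

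- *$b$-valid* if each relation contains $(b,\dots,b)$;
- *complement-closed* if it is closed under $a\mapsto\bar a$;
- a *lattice language* if it is closed under $\wedge$ and $\vee$;
- *affine* if it is closed under $a\oplus b\oplus c$.

We use three standard facts. Affine relations are defined by linear equations over $\mathrm{GF}(2)$. Relations closed under $\wedge$ are defined by Horn clauses. Relations closed under both $\wedge$ and $\vee$ are defined by constraints $x=0$, $x=1$ and $x\le y$.

The pair $(\Gamma,F)$ is *trivial* if one of the following holds.

**(T1)** Every $f\in F$ is constant.

**(T2)** For some $b$, the language $\Gamma$ is $b$-valid and every $f\in F$ attains its maximum at $(b,\dots,b)$.

**(T3)** $\Gamma$ is closed under $\wedge$ and every $f\in F$ is non-increasing, or $\Gamma$ is closed under $\vee$ and every $f\in F$ is non-decreasing.

The pair is *balanced* if $\Gamma$ is complement-closed and one of the following holds.

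**(B1)** For every $f\in F$, the sum $f(a)+f(\bar a)$ does not depend on $a$.

**(B2)** $\Gamma$ is 0-valid, and there is $p\in[0,1]$ such that, for all $f\in F$ and all $a$,
$$\tfrac12\bigl(f(a)+f(\bar a)\bigr)\le pf(\mathbf 0)+(1-p)f(\mathbf 1).$$

Exchanging 0 and 1 throughout $\Gamma$ and $F$ gives an equivalent problem, and preserves the properties of being affine, trivial and balanced. Hence, if $\Gamma$ is not a lattice language, we may assume that it is not closed under $\vee$.

## 3 $\mathcal{DOM}$-hard Problems

Let $\alpha(G)$ denote the independence number of a graph $G$. We use the following consequence of the PCP theorem [2, 15]. There are constants $\Delta$ and $\eta>0$ such that, given an $N$-vertex graph $G$ of maximum degree at most $\Delta$ and an integer $t\ge0$, it is NP-hard to distinguish $\alpha(G)\le t$ from $\alpha(G)\ge t+\eta N$.

We first make the large independent sets numerous, by a blow-up of the kind familiar from approximate counting [5, 10].

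**Lemma 3.1** *There are constants $r$ and $D$ such that, given a graph $H$ with $rN$ vertices and all degrees between 1 and $D$, and an integer $t\ge0$, it is NP-hard to distinguish the following cases:*

*(i) $\alpha(H)\le t$;*

*(ii) at most a fraction $2^{-N}$ of the independent sets of $H$ have size at most $t$.*

**Proof:** Choose an integer $r$ with $r^\eta\ge4$. Replace each vertex of $G$ by an $r$-clique, and join two cliques completely when the original vertices are adjacent. The resulting graph $H$ has $\alpha(H)=\alpha(G)$. It has at most $2^Nr^t$ independent sets of size at most $t$. If $\alpha(G)\ge t+\eta N$, it has at least $r^{t+\eta N}\ge4^Nr^t$ independent sets in all. □

From now on $H=(V,E)$ and $t$ are as in this lemma. Let $M$ be the number of independent sets of $H$, and $M_0$ the number of those of size at most $t$. The empty set shows that $M_0\ge1$.

**Lemma 3.2** *Suppose that from $(H,t)$ we can compute in polynomial time a number $T$ and an instance of a maximization problem $\mathcal P$ with $n=\Theta(N)$ variables, such that*

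- *in case (i), every solution has value at most $T$;*
- *in case (ii), at most a fraction $q+3\cdot2^{-N}$ of the solutions have value at most $T$.*

*Then $\mathcal P$ is $q$-limited.*

**Proof:** Choose $c>0$ so that $2^{-cn}>3\cdot 2^{-N}$ for large $N$. An algorithm with ratio $q+2^{-cn}$ returns a value above $T$ in case (ii), and cannot do so in case (i). A randomized algorithm distinguishes the cases with one-sided error. □

Next we encode $H$ by a $\Gamma$-formula. Let $\Gamma$ be neither affine nor closed under $\vee$. We say that $\Gamma$ is of

- *type 1* if it is closed under $a\wedge\bar b$;
- *type 2* if it is closed under $\wedge$ but is not of type 1;
- *type 3* if it is not closed under $\wedge$.

Since $a\wedge b=a\wedge\overline{(a\wedge\bar b)}$, a language of type 1 is closed under $\wedge$, so the types are mutually exclusive. By De Morgan's law, only type 3 can be complement-closed.

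**Lemma 3.3** *Let $\Gamma$ be neither affine nor closed under $\vee$. One can construct in polynomial time a $\Gamma$-formula with $\Theta(N)$ variables, among them $z_0$ and $x_v$ for $v\in V$, with the following properties. For each independent set $I$ of $H$ it has a solution $\sigma_I$, computable from $I$ in polynomial time, in which $z_0=0$, and $x_v=1$ exactly for $v\in I$. Moreover:*

*(a) For type 1 there are no other solutions.*

*(b) For types 2 and 3 there is a variable $z_1$ equal to 1 in every $\sigma_I$. Any other solution is either a constant assignment $(b,\dots,b)$, in which case $\Gamma$ is $b$-valid, or the complement of some $\sigma_I$, in which case $\Gamma$ is complement-closed.*

*(c) For type 3 the variables are partitioned into pairs of mates, which take different values in every $\sigma_I$. One pair is $\{z_0,z_1\}$.*

**Proof:** Given $R\in\Gamma$ and $a,b\in R$, form a constraint $R_{ab}$ by placing $z_0$, $x$, $y$ or $z_1$ in position $i$ of $R$, according as $(a_i,b_i)$ is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$.

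*Type 1.* The language is 0-valid, since $a\wedge\bar a=\mathbf 0$. It is not 1-valid, since $\mathbf 1\wedge\bar b=\bar b$ would then make it complement-closed. Thus some constraint on $(z_0,\dots,z_0)$ says that $z_0=0$, and we impose it.

Choose $R\in\Gamma$ and $a,b\in R$ with $a\vee b\notin R$. Replacing $a$ by $a\wedge\bar b$, we may assume that $a\wedge b=\mathbf 0$. Then $R_{ab}$ does not involve $z_1$, and for $z_0=0$ it says that $x$ and $y$ are not both 1. Impose it with $(x,y)=(x_u,x_v)$ for each edge $uv$. This gives (a).

For the other two types, let $B(z_0,x,y,z_1)$ be the conjunction of all the constraints $R_{ab}$. This is the indicator problem of Jeavons, Cohen and Gyssens [9]. By construction, for a binary operation $g$, the tuple
$$\bigl(g(0,0),\,g(1,0),\,g(0,1),\,g(1,1)\bigr)$$
satisfies $B$ if and only if $\Gamma$ is closed under $g$. We can therefore list the solutions of $B$.

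The non-constant operations with $g(0,0)=g(1,1)$ are, up to the order of the arguments,
$$a\oplus b,\qquad a\oplus b\oplus1,\qquad a\wedge\bar b,\qquad a\vee\bar b.$$
Closure under either of the first two would make $\Gamma$ affine. The third is excluded because $\Gamma$ is not of type 1. The fourth is excluded because $a\vee\overline{(a\vee\bar b)}=a\vee b$. Hence:

- If $z_0=z_1=b$, then $B$ forces $x=y=b$, and $\Gamma$ must be $b$-valid.
- If $(z_0,z_1)=(1,0)$, then $B$ can hold only if $\Gamma$ is complement-closed, since here $g(a,a)=\bar a$.
- If $(z_0,z_1)=(0,1)$, then $B$ allows $(x,y)=(1,0)$ and $(0,1)$, which correspond to the projections. It forbids $(1,1)$, and allows $(0,0)$ exactly when $\Gamma$ is closed under $\wedge$.

*Type 2.* Impose $B(z_0,x_u,x_v,z_1)$ for each edge $uv$. As $H$ has no isolated vertices, the list above gives (b).

*Type 3.* Now $B(0,x,y,1)$ says that $x\ne y$. Declare $z_0$ and $z_1$ to be mates. Whenever we introduce another variable $y$, we also introduce a mate $y'$ and impose $B(z_0,y,y',z_1)$.

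Choose $R\in\Gamma$ and $a,b,c\in R$ with $a\oplus b\oplus c\notin R$. For variables $y_1,y_2,y_3$, fill position $i$ of $R$ as follows.

| $a_ib_ic_i$ | 000 | 111 | 100 | 010 | 001 | 011 | 101 | 110 |
|---|---|---|---|---|---|---|---|---|
| variable | $z_0$ | $z_1$ | $y_1$ | $y_2$ | $y_3$ | $y_1'$ | $y_2'$ | $y_3'$ |

Suppose that $(z_0,z_1)=(0,1)$. The values $100$, $010$, $001$ and $111$ of $y_1y_2y_3$ produce the tuples $a$, $b$, $c$ and $a\oplus b\oplus c$. Let $S(y_1,y_2,y_3)$ be the conjunction of this constraint over the six orderings of $y_1,y_2,y_3$. Then $S$ depends only on $y_1+y_2+y_3$, allows the sum 1, and forbids the sum 3. For each edge $e=uv$, impose

- $S(x_u,x_v,z_1)$, if the sum 2 is allowed;
- $S(x_u,x_v,z_0)$, if the sum 2 is forbidden and the sum 0 is allowed;
- $S(x_u,x_v,y_e)$ with a new variable $y_e$, if both are forbidden.

In each case $x_u=x_v=1$ is excluded, and each other pair of values has exactly one extension. Thus the solutions with $(z_0,z_1)=(0,1)$ correspond bijectively to the independent sets. These are the $\sigma_I$.

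Every variable occurs in a copy of $B$, so a solution with $z_0=z_1=b$ is constant and requires $\Gamma$ to be $b$-valid. If a solution has $(z_0,z_1)=(1,0)$, then $\Gamma$ is complement-closed, so the complement of that solution is some $\sigma_I$. This gives (b) and (c). □

The objective must reward large independent sets and penalize the constant solutions. We use the following case of the minimax theorem.

$(*)$ *Given finitely many vectors in $\mathbb Q^2$, either some nonnegative rational combination of them is positive in both coordinates, or there is $p\in[0,1]$ such that each has nonpositive scalar product with $(p,1-p)$.*

For $f\in F$ and a tuple $a$, let $f_a(x,y)$ be the term with $x$ in the positions where $a$ is 0, and $y$ in the others. Its values at $(0,1)$, $(1,0)$, $(0,0)$, $(1,1)$ are $f(a)$, $f(\bar a)$, $f(\mathbf 0)$, $f(\mathbf 1)$.

**Lemma 3.4** *Let $\Gamma$ be of type 2 or 3, and let $(\Gamma,F)$ be non-trivial.*

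*(a) There is an objective $P(z_0,z_1)$, independent of $H$, such that $P(0,1)>P(b,b)$ whenever $\Gamma$ is $b$-valid.*

*(b) There are constants $\gamma$ and $\beta>0$, and terms $Q_v$ for $v\in V$, such that $Q_v(\sigma_I)$ equals $\gamma+\beta$ if $v\in I$, and $\gamma$ otherwise.*

**Proof:** (a) If $\Gamma$ is $b$-valid for neither $b$, take $P=0$. If it is $b$-valid for exactly one $b$, the failure of (T2) supplies a suitable $f_a$.

If it is valid for both, apply $(*)$ to all the vectors $(f(a)-f(\mathbf 0),\,f(a)-f(\mathbf 1))$. The first alternative gives $P$ as a combination of the terms $f_a$. The second gives
$$f(a)\le pf(\mathbf 0)+(1-p)f(\mathbf 1)\quad\text{for all } f \text{ and } a.$$
For $p\in\{0,1\}$ this is (T2). For $0<p<1$, taking $a=\mathbf 0$ and $a=\mathbf 1$ shows that $f(\mathbf 0)=f(\mathbf 1)$, and (T2) holds again. So the second alternative is impossible.

(b) For type 2, since (T3) fails, there are $f\in F$, a tuple $a$ and a position $i$ with $a_i=0$ such that changing $a_i$ to 1 increases $f$. Place $x_v$ in position $i$, and $z_{a_j}$ in every other position $j$.

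For type 3, since (T1) fails, some such change alters the value of some $f$. Use the same term, with the mate of $x_v$ in place of $x_v$ if the value decreases. □

**Theorem 3.5** *Let $\Gamma$ be neither affine nor a lattice language, and let $(\Gamma,F)$ be neither trivial nor balanced. Then* `max`$(\Gamma,F)$ *is $0$-limited. In particular, it is $\mathcal{DOM}$-hard unless P=NP.*

**Proof:** Assume that $\Gamma$ is not closed under $\vee$. Take the formula of Lemma 3.3, with $s=\sigma_\emptyset$. We construct an objective $W$, a number $A$ and a constant $\beta>0$ such that

- $W(\sigma_I)=A+\beta|I|$ for every independent set $I$;
- $W(\overline{\sigma_I})=W(\sigma_I)$ if $\Gamma$ is complement-closed;
- every constant solution has value at most $A$.

This suffices. With $T=A+\beta t$, no solution has value above $T$ in case (i). In case (ii), the fraction of solutions with value at most $T$ is at most $(M_0+2)/M\le3\cdot2^{-N}$, and Lemma 3.2 applies.

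If $\Gamma$ is of type 1, it is 0-valid, so the failure of (T2) gives $f$ and $a$ with $f(a)>f(\mathbf 0)$. Take $W=\sum_v f_a(z_0,x_v)$.

If $\Gamma$ is of type 2 or 3 and is not complement-closed, take
$$W=K\,P(z_0,z_1)+\sum_{v\in V}Q_v \tag{2}$$
with $P$ and $Q_v$ from Lemma 3.4. The terms $Q_v$ are bounded by a constant. So if $K$ is a sufficiently large constant multiple of $|V|$, the constant solutions have value below $A=W(\sigma_\emptyset)$.

Finally, let $\Gamma$ be complement-closed, and hence of type 3. We use (2) again, with $P$ and $Q_v$ chosen to take the same values on $\sigma_I$ and its complement.

Since (B1) fails, $e(a)=f(a)+f(\bar a)$ is non-constant for some $f\in F$. Apply the construction of Lemma 3.4(b) to $e$. On non-constant solutions the resulting expression is a sum of two terms, namely $f$ on a list of variables and $f$ on the list of their mates. Let $Q_v$ be this sum.

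If $\Gamma$ is not 0-valid, it is not 1-valid either, and we take $P=0$. Otherwise apply $(*)$ to all the vectors
$$\bigl(f(a)+f(\bar a)-2f(\mathbf 0),\ f(a)+f(\bar a)-2f(\mathbf 1)\bigr),\qquad f\in F.$$
The second alternative is (B2), which fails. Hence some nonnegative combination $P$ of the objectives $f_a(z_0,z_1)+f_a(z_1,z_0)$ satisfies
$$P(0,1)=P(1,0)>\max\{P(0,0),P(1,1)\}.$$
With $K$ chosen as before, (2) has the three required properties. □

## 4 $\mathcal{DOM}$-easy Problems

Trivial pairs can be solved exactly. Under (T1) we return $s$, and under (T2) a constant assignment. Under (T3) we return the least or the greatest solution, which is found by unit propagation. For a lattice language, `max linear`$(\Gamma)$ is a maximum closure problem, which Picard [16] reduced to minimum cut. We record these known facts.

**Proposition 4.1** `max`$(\Gamma,F)$ *for a trivial pair, and* `max linear`$(\Gamma)$ *for a lattice language, can be solved in polynomial time.*

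For affine languages we follow the approach of [1, 8]: find a solution at least as good as the average, and show that many solutions are no better than the average.

**Proposition 4.2** *Let $\Gamma$ be affine, and let the functions in $F$ have at most $k$ arguments. Then* `max`$(\Gamma,F)$ *has a deterministic polynomial time algorithm with domination ratio at least $1/(4n^k)$, and its domination threshold is 1.*

**Proof:** Gaussian elimination gives an affine bijection from some $\mathrm{GF}(2)^d$ to the set of solutions. As a multilinear polynomial in the quantities $(-1)^{x_i}$, the objective has at most $n^k$ non-constant monomials. After substitution,
$$W=\mu+X,\qquad X=\sum_{i=1}^m c_i\chi_i,\qquad m\le n^k,$$
where the $\chi_i$ are distinct non-trivial characters of $\mathrm{GF}(2)^d$. The method of conditional expectations finds a solution of value at least $\mu$.

If $X\equiv0$, we are done. Otherwise let $\tau^2=\mathbb E X^2=\sum c_i^2$. By the Cauchy–Schwarz inequality, $|X|\le\tau\sqrt m$, so $\mathbb E|X|\ge\tau/\sqrt m$. Since $\mathbb EX=0$, the same inequality gives
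$$\mathbb E|X|=2\,\mathbb E\max(-X,0)\le2\tau\sqrt{\Pr(X<0)}.$$
Hence $\Pr(X<0)\ge1/(4m)$.

For the last claim, note that at least a fraction $\epsilon$ of the solutions each dominate a fraction $1-\epsilon$. Among $\lceil2/\epsilon\rceil$ independent uniformly random solutions, one is of this kind with probability at least $1-e^{-2}$. Return the best of them. □

We now come to the problems that lie strictly between the two extremes.

**Theorem 4.3** *If $(\Gamma,F)$ is balanced, then* `max`$(\Gamma,F)$ *has a deterministic polynomial time algorithm with domination ratio at least $1/2$. If, in addition, the pair is non-trivial and $\Gamma$ is not affine, then the problem is $1/2$-limited.*

**Proof:** The solutions split into pairs $\{\sigma,\bar\sigma\}$. Under (B1), return the better of $s$ and $\bar s$. Under (B2), return the better of $\mathbf 0$ and $\mathbf 1$. Summing the relevant condition over the terms of $W$ shows that the output has value at least $(W(\sigma)+W(\bar\sigma))/2$ for every solution $\sigma$. So it dominates a member of every pair.

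For the second claim, observe that $\Gamma$ is not closed under $\vee$. Indeed, $\vee$ and complementation generate $a\oplus b\oplus c$. Thus $\Gamma$ is of type 3.

There are $f\in F$ and $a$ with $f(a)>f(\bar a)$, since otherwise (B1) would imply (T1), and (B2) would imply (T2). Take $P$ and $Q_v$ from Lemma 3.4. If $P(1,0)>P(0,1)$, exchange the arguments of $P$, which preserves Lemma 3.4(a). Then add to $P$ a positive multiple of $f_a(z_0,z_1)$, small enough to preserve it again. Now also $P(0,1)>P(1,0)$.

Use the formula of Lemma 3.3 and the objective (2), with $K$ a large constant multiple of $|V|$. Then $W(\sigma_I)=A+\beta|I|$, and every other solution has value at most $A$. Put $T=A+\beta t$. In case (i), no solution has value above $T$. In case (ii), the fraction of solutions with value at most $T$ is at most
$$\frac{M+M_0+2}{2M}\le\frac12+3\cdot2^{-N}.$$
Lemma 3.2 completes the proof. □

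Together with Theorem 3.5, these results give the classification.

**Theorem 4.4** *Assume NP$\ne$RP, and let $\Gamma$ be affine or not a lattice language. The domination threshold of* `max`$(\Gamma,F)$ *is*

- *$1$, if $\Gamma$ is affine or $(\Gamma,F)$ is trivial;*
- *$1/2$, if neither of these holds and $(\Gamma,F)$ is balanced;*
- *$0$, in all other cases.*

*Assuming only P$\ne$NP, the problem is $\mathcal{DOM}$-easy in the first two cases and $\mathcal{DOM}$-hard in the third.*

For $F=\{x,-x\}$ no pair is trivial, and (B1) holds. Proposition 4.1 covers the lattice languages. So there is no exception, and we obtain the table in the introduction.

**Corollary 4.5** *Assume NP$\ne$RP. The domination threshold of* `max linear`$(\Gamma)$ *is 1 if $\Gamma$ is affine or a lattice language. Otherwise it is $1/2$ if $\Gamma$ is complement-closed, and 0 if it is not.*

The relation (1) excludes just the triples $010$ and $101$. It is complement-closed, and it is not affine because it has six elements. So Theorem 4.3 applies to it.

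The value $1/2$ occurs even without weights.

**Theorem 4.6** *If $\Gamma$ is 1-valid, closed under $\vee$ or affine, then* `max ones`$(\Gamma)$ *is $\mathcal{DOM}$-easy and has threshold 1. Otherwise, if $\Gamma$ is complement-closed, the problem has a deterministic polynomial time algorithm with ratio $1/2$ and is $1/2$-limited. In all remaining cases it is $0$-limited.*

**Proof:** The algorithms are those above, with $F=\{x\}$. For hardness, use the formula of Lemma 3.3, noting that $\mathbf 1$ is not a solution. For types 1 and 2, the assignment $\sigma_I$ has $|I|$ and $|I|+1$ ones, respectively, and the only other possible solution is $\mathbf 0$.

For type 3, every non-constant solution has the same number $L$ of ones, by Lemma 3.3(c). For each $v$, add new variables $x_v''$ and $u_v$ with the constraints
$$B(z_0,x_v',x_v'',z_1)\qquad\text{and}\qquad B(z_0,z_0,u_v,z_1),$$
where $x'_v$ is the mate of $x_v$. Each solution extends uniquely, with $x_v''=x_v$ and $u_v=z_1$. Now $\sigma_I$ has $L+|V|+|I|$ ones, while its complement has $L+|V|-|I|$.

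For each type, $\sigma_I$ thus has value $A+|I|$ for some fixed $A$, and all other solutions have value at most $A$. The counts in Theorems 3.5 and 4.3 apply. □

## 5 Problems over Larger Domains

The problem `weighted` $k$-`colouring` is defined as follows. We are given a graph on $n$ vertices, a proper $k$-colouring of it, and a rational weight $w(v,i)$ for each vertex $v$ and colour $i$. We seek a proper $k$-colouring $\phi$ maximizing $\sum_v w(v,\phi(v))$.

**Theorem 5.1** *For every fixed $k\ge3$,* `weighted` $k$-`colouring` *has a deterministic polynomial time algorithm with domination ratio at least $1/k$, and is $1/k$-limited.*

**Proof:** Cyclic shifts of the colours split the proper colourings into classes of size $k$. Every class has the same average value, $\frac1k\sum_{v,i}w(v,i)$. Hence the best shift of the given colouring dominates a member of every class.

For hardness, start with a clique $z_1,\dots,z_k$. Say that a vertex has *label* $i$ if it has the same colour as $z_i$. We restrict the label of a new vertex to a list $\Lambda$ by joining it to all $z_i$ with $i\notin\Lambda$.

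For each $j\in\{2,\dots,k\}$, choose $h\notin\{1,j\}$ and add the following vertices.

- For each $v\in V$, a vertex $x_v^j$ with list $\{1,j\}$.
- For each edge $uv$, two vertices with list $\{j,h\}$, forming a path of length three from $x_u^j$ to $x_v^j$.
- For each edge $uv$, two vertices with list $\{1,h\}$, one joined to $x_u^j$ and the other to $x_v^j$.

If $x_u^j$ and $x_v^j$ both have label $j$, the path cannot be coloured. If exactly one has label $j$, the path has one colouring and the other two vertices together have two. If neither does, the path has two colourings and the other two vertices have one.

Let $I_j$ be the set of $v$ for which $x_v^j$ has label $j$. Each choice of a colouring of the clique and of independent sets $I_2,\dots,I_k$ then comes from exactly $2^{(k-1)|E|}$ proper colourings, and there are no other proper colourings. So in a uniformly random proper colouring, each $I_j$ is a uniformly random independent set of $H$, independent of the colours on the clique. Taking all $I_j$ empty gives the initial colouring.

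Call one colour red. Put $w(x_v^j,\mathrm{red})=1$ and $w(z_1,\mathrm{red})=-(k-1)|V|$, and let all other weights be 0. If $z_1$ is red, the value of the colouring is $-\sum_j|I_j|\le0$. If $z_j$ is red for some $j\ge2$, the value is $|I_j|$.

In case (i), all values are at most $t$. In case (ii), at most a fraction $1/k+2^{-N}$ of them are. Apply Lemma 3.2. □

The definition of `max`$(\Gamma,F)$ makes sense over any finite domain.

**Theorem 5.2** *For all integers $0<a<b$ there are a ternary relation $R$ and a binary function $f$ over $\mathbb Z_b$ such that* `max`$(\{R\},\{f\})$ *is $a/b$-limited, while returning the all-zero assignment has domination ratio at least $a/b$.*

**Proof:** Let $R(z,x,y)$ hold when $(x-z,y-z)$ is $(0,0)$, $(0,1)$ or $(1,0)$. Fix $C\subset\mathbb Z_b$ with $|C|=a$, and put
$$f(z,x)=\begin{cases}0&\text{if }x-z\ne1,\\ -b&\text{if }x-z=1\text{ and }z\in C,\\ 1&\text{if }x-z=1\text{ and }z\notin C.\end{cases}$$
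The all-zero assignment is always a solution, of value 0.

Let $\sigma$ be any solution. Its $b$ translates $\sigma+g$, $g\in\mathbb Z_b$, are solutions as well. Let $w_i$ be the total weight of the terms whose arguments take the values $(i,i+1)$ under $\sigma$, and choose $i$ with $w_i$ largest. For each of the $a$ elements $g$ with $i+g\in C$,
$$W(\sigma+g)\le-bw_i+(b-1)w_i\le0.$$
This proves the lower bound.

For hardness, impose $R(z,x_u,x_v)$ for every edge $uv$, and take $W=\sum_v f(z,x_v)$. The solutions correspond to pairs consisting of a value of $z$ and an independent set $I$. The value of such a solution is $|I|$ if $z\notin C$, and is nonpositive otherwise. Lemma 3.2 applies with $T=t$ and $q=a/b$. □

## 6 Further Research

Theorem 4.4 leaves out nonlinear objectives over non-affine lattice languages. A basic example is `max cut` in which one side must be a down-set of a given partial order. Approximately counting down-sets is equivalent to #BIS, the problem of approximately counting independent sets in bipartite graphs [5]. A fully polynomial randomized approximation scheme for #BIS would give an almost uniform sampler [10], and hence threshold 1 for all these problems. A hardness result like ours would therefore rule out such a scheme unless NP=RP. Whether one exists is a well-known open question; see [14] for recent progress. Can these problems be shown to be $\mathcal{DOM}$-easy without sampling?

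For affine languages we reach threshold 1 only by randomization. We do not know whether a deterministic algorithm always achieves a constant ratio there.

Planar graphs can be 4-coloured in polynomial time, so `weighted` 4-`colouring` of planar graphs admits ratio $1/4$ with no colouring given. Our reduction is not planar, and it would be interesting to know whether $1/4$ is still the threshold. Finally, can `max`$(\Gamma,F)$ have an irrational threshold over some finite domain?
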